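# Nonlinear Equilibria of Quadratic Gaussian Signaling Games with and without Channel Combining

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-stage signaling games in which an encoder sends a scalar Gaussian source over a Gaussian channel, pays a price $\theta$ per unit of power, and faces a decoder with quadratic loss. With zero bias and no side channel, this is the Gaussian test channel, whose optimal strategies are linear. We prove that it nevertheless has infinitely many Nash equilibria in deterministic strategies, with pairwise distinct costs, at every positive price for which transmission can improve on silence. We then let the decoder combine the channel output with a noisy observation of the source, at a ratio of its choice. For zero bias, any $\gamma<1/4$ and all sufficiently small $\theta$, this game has at least $\theta^{-\gamma}$ non-affine Nash equilibria, all of asymptotically optimal cost. Finally, for arbitrary bias, we let the decoder see the two channels separately. We find the exact price below which the Stackelberg encoder transmits, and show that below this price it is never affine.

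## I. Introduction

Linear strategies have a special place in decentralized decision making. When the noise is Gaussian and the costs are quadratic, the best response to an affine strategy is affine, so some equilibria can be found by solving a few scalar equations. This calculation cannot tell whether other equilibria exist.

Sarıtaş, Stavrou, Thobaben and Skoglund [1] study a game between an encoder and a decoder in which the decoder mixes the encoder's noisy message with its own noisy observation of the source. They prove that the Stackelberg equilibrium is linear. For the Nash equilibrium they consider only affine strategies, and they find three equilibria when power is cheap. Two questions remain.

- Do the affine equilibria give the whole picture? This can be asked even with aligned objectives and no side channel. It then asks whether every informative person-by-person optimal solution of the Gaussian test channel is linear.
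- Do the linearity of the Stackelberg equilibrium and the condition for transmitting survive when the combiner is removed?

We answer both questions in the negative.

### A. Motivational Example

Suppose that a sensor and a receiver are tuned in turns, each being made optimal for the other, until neither can improve. For a scalar Gaussian source and channel, one might expect the only resting points to be silence and the optimal linear scheme. Our results show that there are infinitely many others. When power is cheap, many of them are almost optimal. They remain resting points if the receiver may mix in a second sensor, because it strictly prefers to give that sensor zero weight.

### B. Related Literature

Strategic information transmission goes back to Crawford and Sobel [2]. The version with a Gaussian channel and a soft power constraint is studied in [3], where the affine Nash equilibria are computed. It is extended to several stages in [4] and to channel combining in [1]. In the related Gaussian signaling model of Kyle, Monteiro and Tourky [5] recently proved that the affine equilibrium is the only one. The quadratic game behaves in the opposite way.

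The optimality of linear transmission over the test channel is classical [6]. Akyol et al. [7] derive the best-response conditions for zero-delay coding and iterate them numerically. Theorem 3 of their preprint states, by an argument about monotone mappings, that these conditions suffice for optimality in the scalar case. Theorem III.2 shows that this fails for general mappings, even when silence is excluded.

With side information at the decoder, nonlinear mappings are known to beat linear ones for particular parameters [7]–[10]. Theorem V.1 covers all parameters and gives the exact threshold for transmission.

Our proofs use several known ideas:

- minimax theory for even functionals [11], [12], and Morse index bounds at minimax points [13];
- logit smoothing of best responses [14], which is used numerically for zero-delay coding in [8];
- the Hobby–Rice parametrization of sign patterns by a sphere [15];
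- the efficiency of rare, large signals at low power or low rate [16], [17].

The main new step concerns deterministic strategies. A topological argument naturally produces randomized encoders, and these cannot be purified directly, because the decoder's optimality imposes infinitely many constraints. We show that a Morse index bound leaves only finitely many of these constraints sensitive to the randomization.

### C. Contributions

(i) For zero bias, a sphere of encoders that beat silence yields many deterministic Nash equilibria of the test channel (Theorem III.1).

(ii) The test channel has infinitely many such equilibria whenever transmission can improve on silence (Theorem III.2).

(iii) For zero bias, the game of [1] has arbitrarily many non-affine Nash equilibria when power is sufficiently cheap. The same holds at any price covered by (ii) when the side channel is sufficiently weak (Theorem IV.1).

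(iv) For any bias, removing the combiner strictly raises the price up to which the Stackelberg encoder transmits, and makes every informative Stackelberg equilibrium non-affine (Theorem V.1).

Section II gives the model. Sections III and IV treat Nash equilibria, Section V treats Stackelberg equilibria, and Section VI concludes. The proofs are in the appendices.

**Notations:** $\varphi$ and $Q$ are the standard normal density and tail function, and $S^{N-1}$ is the unit sphere of $\mathbb R^N$. In estimates, $C$ is a constant that may change from line to line.

## II. System Model and Problem Formulation

### A. System Model

The source $x\sim\mathcal N(0,\sigma_x^2)$ and the noises $v\sim\mathcal N(0,\sigma_v^2)$ and $w\sim\mathcal N(0,\sigma_w^2)$ are independent, with positive variances. The encoder sends $m=f(x)$. The channel output is $y=m+v$, and the side observation is $z=x+w$. We distinguish three games.

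- In the *direct game* [3], the estimate is $\hat x=g(y)$.
- In the *combining game* [1], the decoder chooses $\alpha\in[0,1]$ as well as $g$, and $\hat x=g(\alpha y+(1-\alpha)z)$.
- In the *two-channel game*, $\hat x=g(y,z)$.

All strategies are deterministic Borel functions, identified when they agree almost everywhere.

### B. Preliminaries

For a bias $b\in\mathbb R$ and a price $\theta>0$, the costs are
$$J^e=\mathbf E[(x-\hat x-b)^2+\theta m^2],\qquad J^d=\mathbf E[(x-\hat x)^2].$$
At a *Nash equilibrium*, each player's strategy minimizes that player's cost given the other's strategy. At a *Stackelberg equilibrium*, $f$ minimizes $J^e$ given that the decoder will respond optimally to $f$. The *cost* of an equilibrium means $J^e$.

We rescale so that $\sigma_x^2=\sigma_v^2=1$. This replaces $\theta$ by $\theta\sigma_v^2/\sigma_x^2$, rescales $b$, and reparametrizes $\alpha$ bijectively. We write
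$$\sigma^2=\sigma_w^2/\sigma_x^2,\qquad \nu=\operatorname{Var}(x\mid z)=\frac{\sigma^2}{1+\sigma^2}.$$

We use two known results.

*Capacity bound.* If a function of $x$ with power at most $P$ is observed in independent Gaussian noise of variance $s^2$, then the mean-square error in estimating $x$ is at least $(1+P/s^2)^{-1}$ [6].

*Purification* [18], [19]. Let $\pi$ be a distribution of $(x,m)\in\mathbb R^2$ whose first marginal is atomless, and let $\psi:\mathbb R^2\to\mathbb R^j$ be Borel and $\pi$-integrable. Then some Borel $f$ satisfies $\mathbf E\,\psi(x,f(x))=\mathbf E_\pi\psi(x,m)$.

### C. Problem Formulation

In the direct game with $b=0$, put
$$J(f)=\mathbf E[(x-\mathbf E[x\mid y])^2]+\theta\,\mathbf E[f(x)^2].$$
A Nash equilibrium $(f,g)$ has cost $J(f)$, and silence has cost $1$.

We call an equilibrium *odd* if $f$ and $g$ are odd functions. In that case $(-f,-g)$ is also an equilibrium.

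If one strategy in an odd equilibrium is affine, then both are linear, and $f(x)=Ax$ with $A=0$ or $(1+A^2)^{-2}=\theta$. Thus, up to sign, at most one odd equilibrium of cost below $1$ involves an affine strategy. We look for others.

## III. Nash Equilibria without a Side Channel

We first turn a family of good encoders into equilibria. An *$N$-family* is a collection $(f_t)_{t\in S^{N-1}}$ of odd encoders with uniformly bounded power, such that $f_{-t}=-f_t$ and $t\mapsto f_t(x)$ is continuous in probability.

**Theorem III.1.** *Consider the direct game with $b=0$. Suppose that an $N$-family satisfies $J(f_t)\le\bar c<1$ for all $t$.*

*(i) There are at least $N$ odd Nash equilibria, distinct up to sign, with cost at most $\bar c$.*

*(ii) For every $c<1$ there is a finite $K$, depending only on $c$ and $\theta$, such that if $N>K$, then some odd Nash equilibrium has cost in $[c,\bar c]$.*

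*Proof:* See Appendix A.

Encoders that transmit only when $|x|$ is very large provide such families for every $N$. This gives the main result.

**Theorem III.2.** *Consider the direct game with $b=0$.*

*(i) If $\theta\ge1$, no Nash equilibrium has cost below that of silence.*

*(ii) If $0<\theta<1$, there are infinitely many Nash equilibria in which both strategies are deterministic, odd and non-affine. They can be chosen with costs $J_1<J_2<\cdots$ converging to $1$.*

*Proof:* See Appendix B.

**Remark III.1.** In the original units, $\theta<1$ reads $\theta<\sigma_x^2/\sigma_v^2$. This is exactly the condition in [3] for an informative affine equilibrium. At zero bias, that equilibrium is therefore always accompanied by infinitely many non-affine ones.

**Remark III.2.** In these equilibria each player's response is globally optimal among all measurable strategies. We do not claim stability under joint changes by both players.

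## IV. Nash Equilibria with Channel Combining

An equilibrium of the direct game need not survive in the combining game, since the decoder can now change $\alpha$ and $g$ together. In particular, a decoder that learns little from the encoder will turn to $z$. The next theorem shows that many equilibria do survive.

**Theorem IV.1.** *Consider the combining game with $b=0$.*

*(i) Fix $0<\theta<1$ and $N$. For all sufficiently large $\sigma$, there are at least $N$ Nash equilibria with non-affine $f$ and $g$.*

*(ii) Fix $\sigma>0$ and $0<\gamma<1/4$. For all sufficiently small $\theta$, there are at least $\theta^{-\gamma}$ Nash equilibria with non-affine $f$ and $g$. Their costs are uniformly $(2+o(1))\sqrt\theta$ as $\theta\to0$.*

*In all these equilibria, $\alpha=1$ is the decoder's unique optimal ratio.*

*Proof:* See Appendix C.

**Remark IV.1.** For $\theta<\nu^2$, the least cost in this game is the Stackelberg cost $2\sqrt\theta-\theta/\nu$ of [1]. Hence the equilibria in (ii) are asymptotically optimal.

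## V. Stackelberg Equilibrium without the Combiner

In the combining game, the Stackelberg encoder is linear, and it transmits if and only if $\theta<\nu^2$ [1]. Affine encoders achieve exactly the same optimal cost in the two-channel game. General encoders can do better.

**Theorem V.1.** *For every $b\in\mathbb R$, $\theta>0$ and $0<\sigma<\infty$, the two-channel game has a Stackelberg equilibrium.*

*(i) If $\theta\ge\nu$, the only equilibrium encoder is $f=0$.*

*(ii) If $\theta<\nu$, every equilibrium encoder is informative and non-affine, and its cost is strictly below the Stackelberg cost of the combining game.*

*Proof:* See Appendix D.

**Remark V.1.** In the original units the threshold is $\operatorname{Var}(x\mid z)/\sigma_v^2$. It exceeds the threshold of [1] by the factor $1+\sigma_x^2/\sigma_w^2$. It equals the threshold for an encoder that also observes $z$.

## VI. Conclusion

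Affine strategies do not exhaust the Nash equilibria of quadratic Gaussian signaling games, even when the objectives are aligned and a linear scheme is globally optimal. Moreover, the linearity of the Stackelberg equilibrium in [1] depends on the combiner.

Our Nash results require $b=0$, because the proof uses a common potential, and they give no formulas for the equilibria. We do not determine whether infinitely many equilibria exist for $b\ne0$, or in the combining game at fixed parameters. We also leave open whether every monotone equilibrium of the test channel is affine.

## Appendix A: Proof of Theorem III.1

We smooth the game, find critical points of bounded Morse index in finite dimension, and pass to the limit.

### 1) Notation and continuity

Randomized encoders appear as an intermediate step. A *law* is a distribution $\pi$ of $(x,m)$ such that $x$ is standard normal, $P(\pi)=\mathbf E_\pi m^2$ is finite, and $\pi$ is invariant under $(x,m)\mapsto(-x,-m)$. Define
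$$p_\pi(y)=\mathbf E_\pi\varphi(y-m),\qquad g_\pi(y)=\mathbf E_\pi[x\varphi(y-m)]/p_\pi(y).$$
The conditional mean $g_\pi$ is odd, and
$$p_\pi(y)\ge\varphi(0)e^{-(y^2+P(\pi))/2},\qquad g_\pi(y)^2\le y^2+P(\pi).\tag{1}$$
The first bound is Jensen's inequality. For the second, take $s=g_\pi(y)$ in
$$e^{sg_\pi(y)}\le\mathbf E[e^{sx}\mid y]\le e^{s^2/2}\varphi(0)/p_\pi(y).$$

For an odd decoder $g$ of at most linear growth, put
$$C_g(x,m)=\mathbf E_v(x-g(m+v))^2+\theta m^2,$$
$$J(\pi,g)=\mathbf E_\pi C_g,\qquad \Phi(g)=\mathbf E\min_mC_g(x,m).$$
Write $g_n\Rightarrow g$ if $g_n\to g$ locally uniformly and $|g_n(y)|\le|y|+M$ for some fixed $M$. We need two facts.

**(a)** If $\pi_n\to\pi$ weakly with bounded power, then $g_{\pi_n}\Rightarrow g_\pi$. Indeed, the numerators and denominators converge pointwise and are uniformly Lipschitz, and (1) applies.

**(b)** If $g_n\Rightarrow g$, then $C_{g_n}\to C_g$ locally uniformly. These functions are continuous and nonnegative. Hence $\pi_n\to\pi$ weakly implies $J(\pi,g)\le\liminf J(\pi_n,g_n)$.

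### 2) The smoothed problem

Partition $[-n,n]$ into cells of length $1/n$. Let $V_n$ be the space of odd functions that are constant on the cells and vanish outside $[-n,n]$. For a continuous odd $g$, let $[g]_n\in V_n$ agree with $g$ at the cell midpoints. On $V_n$ define
$$F_n(g)=-\frac1n\,\mathbf E\ln\int e^{-nC_g(x,m)}\varphi(m)\,dm.$$
This function is smooth and even, and $F_n(0)\ge1$. It tends to infinity at infinity in $V_n$, because
$$F_n(g)\ge\min_m\Big\{\tfrac12\mathbf E_v\,g(m+v)^2+\theta m^2\Big\}-1.$$
Moreover,
$$g_n\in V_n,\quad g_n\Rightarrow g\quad\Longrightarrow\quad F_n(g_n)\to\Phi(g).\tag{2}$$
For fixed $x$, this is Laplace's principle, using (b) and $C_{g_n}\ge\theta m^2$. The quantity being averaged over $x$ lies between $0$ and $\int C_{g_n}(x,m)\varphi(m)\,dm\le C(1+x^2)$, so dominated convergence applies.

The *Gibbs law* of $g\in V_n$ is the law $\pi$ under which $m$, given $x$, has density proportional to $e^{-nC_g(x,m)}\varphi(m)$. The difference $F_n(g)-J(\pi,g)$ is a relative entropy divided by $n$, so
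$$J(\pi,g)\le F_n(g).\tag{3}$$
For a bounded odd function $u$, let
$$S_{g,u}(x,m)=\mathbf E_v[(g(m+v)-x)\,u(m+v)].$$
For $u\in V_n$, differentiation gives, under the Gibbs law,
$$F_n'(g)u=2\,\mathbf E S_{g,u},\qquad F_n''(g)(u,u)=2\,\mathbf E\,u(y)^2-4n\,\mathbf E\operatorname{Var}(S_{g,u}\mid x).\tag{4}$$

### 3) Minimax values

Let $U\subset V_n\setminus\{0\}$ be open and symmetric, and let $\omega\in H^1(U/\pm;\mathbb Z_2)$ be the class of the double cover $U\to U/\pm$. We use three standard properties [12].

- **(T1)** If there is an odd continuous map $S^{N-1}\to U$, then $\omega^{N-1}\ne0$.
- **(T2)** If there is an odd continuous map $U\to\mathbb R^K\setminus\{0\}$, then $\omega^K=0$.
- **(T3)** If $\omega^i=0$ on $U_1$ and $\omega^j=0$ on $U_2$, then $\omega^{i+j}=0$ on $U_1\cup U_2$.

For a smooth, even, coercive $F$ on $V_n$ with $F(0)\ge1$, set
$$c_k(F)=\inf\{c<1:\ \omega^{k-1}\ne0\text{ on }\{F<c\}\},$$
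with $c_k(F)=1$ if there is no such $c$. These values are nondecreasing in $k$.

**Lemma A.1.** *If $c_k(F)<1$, then $F$ has a critical point at level $c_k(F)$ whose Hessian has at most $k-1$ negative eigenvalues.*

*Proof:* First suppose that the critical points near this level are nondegenerate. Crossing the level attaches to the quotient one cell for each pair of critical points, of dimension equal to the Morse index [20]. If no cell has dimension $k-1$, restriction to the lower sublevel set is injective on $H^{k-1}$. Then $\omega^{k-1}$ is already nonzero below $c_k(F)$, a contradiction.

In general, approximate $F$ in $C^2$ by even functions that are Morse on $\{F\le c'\}$, where $c_k(F)<c'<1$. The value $c_k$ is continuous under uniform convergence, and the resulting critical points have a convergent subsequence. The bound on the number of negative eigenvalues is preserved in the limit. ∎

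### 4) Bounded index gives deterministic equilibria

The counting argument will need a small penalty term. Fix a continuous, compactly supported $\zeta$, and put $\ell(g)=\int g\zeta$. Fix also a smooth even $\chi:\mathbb R\to[0,1]$ with bounded first and second derivatives.

**Lemma A.2.** *Along a sequence $n\to\infty$, let $0\le\delta_n\to0$, and let $g_n$ be a critical point of $F_n+\delta_n\chi\circ\ell$ whose Hessian has fewer than $N$ negative eigenvalues. Suppose that $F_n(g_n)\to c<1$. Then, along a subsequence, $g_n\Rightarrow g$, where $g$ is the decoder of a deterministic odd Nash equilibrium of cost $c$.*

*Proof:* **Step 1: a randomized equilibrium.** Let $\pi_n$ be the Gibbs law of $g_n$. By (3), $P(\pi_n)\le1/\theta$ for large $n$. Pass to a subsequence with $\pi_n\to\pi$ weakly, and put $g=g_\pi$.

Apply the critical point equation to $u=1_I-1_{-I}$, where $I$ is a cell. It gives
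$$g_n|_I=\mathbf E_{\pi_n}[x\mid y\in I]+O(\delta_n).$$
The error is uniform in $I$, because $\zeta$ has compact support and (1) bounds $p_{\pi_n}$ from below on compact sets. Hence $g_n\Rightarrow g$ by (a).

Now (b), (3) and (2) give $J(\pi,g)\le c=\Phi(g)$. Therefore $m$ minimizes $C_g(x,\cdot)$, $\pi$-almost surely. Since $g=g_\pi$, we also have $\mathbf E_\pi S_{g,u}=0$ for every bounded odd $u$.

**Step 2: randomization affects only finitely many directions.** Let $\mathcal U$ be the space of odd continuous functions with compact support. Let $\mathcal U_0$ be the subspace of those $u$ for which $S_{g,u}(x,m)$ is $\pi$-almost surely a function of $x$ alone. We show that $\mathcal U_0$ has codimension less than $N$.

Take linearly independent $u_1,\dots,u_N\in\mathcal U$. By the index bound, there is a unit vector $s^n\in\mathbb R^N$ such that the penalized Hessian is nonnegative at $u^n=\sum_is_i^n[u_i]_n$. Pass to a subsequence with $s^n\to s$, and put $u=\sum_is_iu_i\ne0$. Then $S_n:=S_{g_n,u^n}$ converges to $S_{g,u}$ locally uniformly. The functions $u^n$ are uniformly bounded, so (4) gives
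$$\mathbf E_{\pi_n}\operatorname{Var}(S_n\mid x)\le C/n.\tag{5}$$

This is not yet enough, because rapid oscillation in $x$ could turn into randomization in the limit. To exclude it, define
$$G_n(m)=\mathbf E_v\,g_n(m+v),\qquad \Gamma_n(x)=\mathbf E_{\pi_n}[G_n(m)\mid x],\qquad B_n(x)=\mathbf E_{\pi_n}[S_n\mid x].$$
Apart from its normalization, the Gibbs density depends on $x$ only through the factor $e^{2nxG_n(m)}$. Thus
$$\Gamma_n'=2n\operatorname{Var}(G_n\mid x),\qquad B_n'=-\mathbf E[u^n(y)\mid x]+2n\operatorname{Cov}(S_n,G_n\mid x).$$
Gaussian integration by parts gives
$$\mathbf E\,\Gamma_n'(x)=\mathbf E[x\,g_n(y)]\le1+\big(\mathbf E(x-g_n(y))^2\big)^{1/2}\le2.$$
Hence $\mathbf E\operatorname{Var}(G_n\mid x)\le1/n$. With (5) and the Cauchy–Schwarz inequality, this yields
$$\mathbf E|B_n'(x)|\le C+2n\sqrt{C/n}\,\sqrt{1/n}=O(1).$$

Since $\mathbf E|B_n(x)|$ is also bounded, Helly's theorem gives a subsequence with $B_n(x)\to B(x)$ in probability, for some Borel function $B$. By (5) and tightness,
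$$\mathbf E_{\pi_n}\min\{1,|S_{g,u}(x,m)-B(x)|\}\to0.$$
All the laws have the same $x$-marginal, so $B$ can be approximated in probability by continuous functions, uniformly in $n$. Weak convergence then gives $S_{g,u}=B(x)$, $\pi$-almost surely.

Thus every $N$-dimensional subspace of $\mathcal U$ meets $\mathcal U_0$ nontrivially, which proves the claim.

**Step 3: purification.** Let $u_1,\dots,u_j$ span a complement of $\mathcal U_0$ in $\mathcal U$. Let $\mathcal D$ be a countable subset of $\mathcal U_0$ that is dense in the supremum norm. Let $E$ be the Borel set of pairs $(x,m)$ such that

- $m$ minimizes $C_g(x,\cdot)$, and
- $S_{g,u}(x,m)=\mathbf E_\pi[S_{g,u}\mid x]$ for all $u\in\mathcal D$.

Then $\pi(E)=1$. Apply the purification theorem to $\pi$ conditioned on $x>0$, with
$$\psi=(1_E,S_{g,u_1},\dots,S_{g,u_j}),$$
and extend the resulting $f$ to an odd function.

The first coordinate forces $(x,f(x))\in E$ for almost every $x>0$. Both $C_g$ and $S_{g,u}$ are invariant under $(x,m)\mapsto(-x,-m)$. So $f$ is a best response to $g$, and under $f$,
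$$\mathbf E[(g(y)-x)u(y)]=\mathbf E_\pi S_{g,u}=0$$
for every $u\in\mathcal D\cup\{u_1,\dots,u_j\}$. By density and linearity, this holds for all $u\in\mathcal U$. For even $u$ it holds by symmetry.

Hence $g(y)=\mathbf E[x\mid y]$ under $f$, and $(f,g)$ is a Nash equilibrium of cost $\Phi(g)=c$. ∎

### 5) Counting

Let $g_t$ be the conditional mean for $f_t$. Then $g_{-t}=-g_t$ and $\Phi(g_t)\le\bar c$. By (a), the map $t\mapsto[g_t]_n$ is continuous, and $t_n\to t$ implies $[g_{t_n}]_n\Rightarrow g_t$. Thus (2) and compactness of the sphere give
$$\limsup_n\max_tF_n([g_t]_n)\le\bar c.$$
By (T1), $\limsup_n c_N(F_n)\le\bar c$.

Pass to a subsequence on which $c_k(F_n)\to c_k$ for $k=1,\dots,N$. Apply Lemmas A.1 and A.2 with $\delta_n=0$. They show that each of $c_1\le\dots\le c_N\le\bar c$ is the cost of a deterministic odd equilibrium.

*Part (i).* We may assume that there are only finitely many odd equilibria of cost at most $\bar c$. It then suffices to show that the $c_k$ are distinct.

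The decoders of these equilibria are nonzero, so we can choose $\zeta$ with $|\ell(g)|>2$ for all of them. Choose $\chi=0$ on $[-1/2,1/2]$ and $\chi=1$ outside $(-1,1)$. For $\delta>0$ we have
$$c_k(F_n)\le c_k(F_n+\delta\chi\circ\ell)\le c_{k+1}(F_n).\tag{6}$$
The first inequality holds because the penalty is nonnegative. For the second, suppose that $\omega^k\ne0$ on $U=\{F_n<c'\}$. By (T2), $\omega=0$ on $U\cap\{\ell\ne0\}$. By (T3), $\omega^{k-1}\ne0$ on $U\cap\{|\ell|<1/2\}$, and the penalty vanishes on this set.

Now suppose that $c_k=c_{k+1}=c$. Lemma A.1 and (6) give critical points $g_{n,\delta}$ of $F_n+\delta\chi\circ\ell$ with fewer than $N$ negative eigenvalues. Their penalized values tend to $c$ as $n\to\infty$, uniformly in $\delta$.

For all small $\delta$ and large $n$, we must have $|\ell(g_{n,\delta})|>1$. Otherwise Lemma A.2, applied along a sequence with $\delta\to0$ and $n\to\infty$, would give an odd equilibrium of cost $c$ with $|\ell(g)|\le1$.

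The penalty is therefore constant, and equal to $\delta$, near $g_{n,\delta}$. So $g_{n,\delta}$ is a critical point of $F_n$ itself, with the same Hessian, and $F_n(g_{n,\delta})\to c-\delta$. Lemma A.2 now gives an odd equilibrium of cost $c-\delta$ for every small $\delta>0$. This contradicts finiteness.

*Part (ii).* By (a) and (b), the set of laws with $J(\pi,g_\pi)\le c$ is weakly compact. On this set $g_\pi\ne0$, since $c<1$. Hence there are points $y_1,\dots,y_K$ such that $(g_\pi(y_i))_{i\le K}$ never vanishes on it.

Send $g\in\{F_n<c\}$ to its Gibbs law $\pi$, which lies in this set by (3), and then to $(g_\pi(y_i))_{i\le K}$. This map is odd and continuous. By (T2), $c_{K+1}(F_n)\ge c$ for every $n$. Thus $c_N\in[c,\bar c]$ when $N>K$. ∎

## Appendix B: Proof of Theorem III.2

An encoder of power $P$ has $J\ge(1+P)^{-1}+\theta P$. This is at least $1$ when $\theta\ge1$, which proves (i).

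Let $\theta<1$, fix $N$, and choose $1<\mu_1<\dots<\mu_N<\theta^{-1/2}$. Let $L$ be large, and put $q=\Pr(|x|\ge L)$.

For $t\in S^{N-1}$, divide $[L,\infty)$ into consecutive intervals $I_1,\dots,I_N$ with $\Pr(|x|\in I_j)=qt_j^2$. Define
$$f_t(x)=\begin{cases}0,&|x|<L,\\ \operatorname{sgn}(t_j)\operatorname{sgn}(x)\,\mu_jL,&|x|\in I_j.\end{cases}$$
This is an $N$-family, because the probability of $I_j$ vanishes when $t_j$ changes sign. Each member has power at most $\mu_N^2L^2q$.

Consider the decoder that outputs $\operatorname{sgn}(t_j)\operatorname{sgn}(y)L$ when $\big||y|-\mu_jL\big|\le\sqrt L$, and $0$ when $y$ lies in none of these windows. The windows are disjoint for large $L$. The reduction in distortion relative to silence is $\mathbf E[2x\hat x-\hat x^2]$, which we split into three parts.

- On $\{|x|\ge L,\ |v|\le\sqrt L\}$, we have $\hat x=L\operatorname{sgn}(x)$. This event contributes at least $(1-o(1))L^2q$.
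- On $\{|x|\ge L,\ |v|>\sqrt L\}$, the integrand is at least $-3x^2$. This event contributes at least $-o(L^2q)$.
- On $\{|x|<L\}$, the contribution is at least $-6L^2Q(\mu_1L-\sqrt L)$. This is $-o(L^2q)$, because $\mu_1>1$.

Hence, uniformly in $t$,
$$J(f_t)\le1-(1-\theta\mu_N^2-o(1))L^2q.$$
For large $L$ the right-hand side is below $1$.

Since $N$ is arbitrary, Theorem III.1(ii) gives an odd equilibrium with cost in $[c,1)$ for every $c<1$. Choose a sequence of them with strictly increasing costs tending to $1$. By Section II-C, at most one involves an affine strategy, and we discard it. ∎

## Appendix C: Proof of Theorem IV.1

### 1) A lower bound for the decoder's deviations

Let $(f,g)$ be an odd equilibrium of the direct game with cost below $1$. Change its sign if necessary, so that $\mathbf E[xf(x)]\le0$. Write
$$\xi=x-g(y),\qquad D=\mathbf E\xi^2<1,\qquad P=\mathbf Ef(x)^2>0,$$
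and let $p$ be the density of $y$.

Put $\varepsilon=(1-\alpha)/\alpha$. Let $D(\varepsilon)$ be the least distortion from observing $y+\varepsilon z$, with $D(\infty)=\nu$. At $\alpha=1$ the encoder's problem is that of the direct game. So it suffices to prove that $D(\varepsilon)>D$ for all $\varepsilon\in(0,\infty]$.

Since $\mathbf E(f(x)+\varepsilon x)^2\le P+\varepsilon^2$, the capacity bound gives
$$D(\varepsilon)\ge\Big(1+\sigma^{-2}+\frac P{1+\varepsilon^2\sigma^2}\Big)^{-1}.\tag{7}$$

Small $\varepsilon$ requires a finer bound. We have $\mathbf E[e^{x^2/4}\mid y]\le1/p(y)$ and $\mathbf E[e^{v^2/2}\mid y]\le1/p(y)$. Jensen's inequality and differentiation give
$$\mathbf E[x^2\mid y]\le4\ln\frac1p,\quad \mathbf E[v^2\mid y]\le2\ln\frac1p,\quad \frac{p'}p=-\mathbf E[v\mid y],\quad g'=-\mathbf E[\xi v\mid y].\tag{8}$$
By (1) and (8), $g$ and $g'$ grow at most polynomially. Also, $\theta f(x)^2\le C_g(x,0)$, so $f$ grows at most linearly. This justifies the integrations below.

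The encoder's first-order condition is $\mathbf E[\xi^2v\mid x]=-2\theta f(x)$. For smooth $k$ with bounded derivative, Gaussian integration by parts in $v$, together with $\mathbf E[\xi\mid y]=0$, gives
$$\mathbf E[\xi^2(k'(y)-vk(y))]=2\,\mathbf E[\xi g'(y)k(y)]=0.\tag{9}$$
Using the first-order condition, and (9) with $k(y)=y=f(x)+v$, we obtain
$$\mathbf E[\xi^2vx]=-2\theta\,\mathbf E[xf(x)]\ge0,\qquad \mathbf E[\xi^2(v^2-1)]=2\theta P.\tag{10}$$

**Lemma C.1.** *Let $0\le\tau\le\min\{1,\varepsilon^2\sigma^2\}$, and let $h$ be smooth and compactly supported with $\varepsilon|h'|\le1/2$. Put*
$$s_1=\varepsilon h'(y),\qquad s_2=\varepsilon(x-h(y)),\qquad W=(1+v^4+s_2^4)\,e^{|vs_2|+s_2^2/2}.$$
*Then, with an absolute constant $C$,*
$$D(\varepsilon)\ge D+\theta P\tau-C\,\mathbf E[\xi^2(s_1^2+s_2^2+\tau^2)W].\tag{11}$$

*Proof:* We may assume that the last expectation is finite. Reducing the noise can only help the decoder, so let it observe $r=f(x)+\varepsilon x+\sqrt{1+\tau}\,v$. Equivalently, it observes the unique solution $\tilde y$ of $\tilde y+\varepsilon h(\tilde y)=r$.

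The density of $(x,y)$ divided by the density of $(x,\tilde y)$, evaluated at $(x,y)$, is
$$\Xi=\frac{\sqrt{1+\tau}}{1+s_1}\exp\Big(\frac{(v-s_2)^2}{2(1+\tau)}-\frac{v^2}2\Big).$$
Taylor's theorem in $(s_1,s_2,\tau)$ gives
$$\Big|\Xi-1+s_1+vs_2+\frac\tau2(v^2-1)\Big|\le C(s_1^2+s_2^2+\tau^2)W.$$
Any decoder $k$ with finite distortion satisfies
$$\mathbf E(x-k(\tilde y))^2=\mathbf E\frac{(x-k(y))^2}{\Xi}\ge\mathbf E[2\xi(x-k(y))-\xi^2\Xi]=\mathbf E[\xi^2(2-\Xi)].$$
Insert the expansion of $\Xi$. By (9) and (10), the first-order terms contribute
$$\varepsilon\,\mathbf E[\xi^2(h'-vh)]+\varepsilon\,\mathbf E[\xi^2vx]+\frac\tau2\,\mathbf E[\xi^2(v^2-1)]\ge\theta P\tau.$$
This proves (11). ∎

In what follows, each moment of $\xi$ is bounded by an absolute constant, by the conditional Jensen inequality.

### 2) Part (i)

Take $h=0$. There are absolute constants $\varepsilon_0$ and $C_0$ such that, for $\varepsilon\le\varepsilon_0$, the last term of (11) is at most $C_0(\varepsilon^2+\tau^2)$.

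Let $M=2C_0/(\theta P)$, suppose that $\sigma^2\ge M$, and take $\tau=M\varepsilon^2$. Then
$$D(\varepsilon)\ge D+C_0\varepsilon^2(1-M^2\varepsilon^2)>D$$
for $0<\varepsilon\le\varepsilon_1$, where $\varepsilon_1>0$ does not depend on $\sigma$. For $\varepsilon\ge\varepsilon_1$, the bound (7) tends to $1>D$ uniformly as $\sigma\to\infty$.

Apply this to $N$ of the equilibria of Theorem III.2.

### 3) Part (ii): many nearly optimal equilibria of the direct game

Fix $0<\kappa<1-4\gamma$, and put
$$a=\theta^{-1/4},\qquad \lambda=\ln a,\qquad \eta=a^{-\kappa},\qquad N=\lceil\theta^{-\gamma}\rceil+1.$$
All estimates below are for $a\to\infty$, with constants depending only on $\sigma$, $\gamma$ and $\kappa$.

For $t\in S^{N-1}$, divide $[0,\infty)$ into consecutive intervals with $\Pr(|x|\in I_j)=t_j^2$. Set
$$f_t(x)=\operatorname{sgn}(t_j)\operatorname{sgn}(x)\,(a|x|+j\lambda)\qquad\text{for }|x|\in I_j.$$
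This is an $N$-family with power at most $(a+N\lambda)^2$. The images of distinct affine pieces are at least $\lambda$ apart.

Let a decoder round $y$ to the nearest point in the closure of the range of $f_t$, and invert the corresponding piece. Its error is at most $|v|/a$ when $|v|<\lambda/2$. For large $a$, its error is always at most $2|x|+1+2|v|$. Its distortion is therefore at most $a^{-2}+O(a^{-4})$, and
$$J(f_t)\le a^{-2}(2+3N\lambda/a)+O(a^{-4})\le2a^{-2}(1+\eta).$$

By Theorem III.1, there are at least $N-1\ge\theta^{-\gamma}$ non-affine odd equilibria, distinct up to sign, with cost at most $2a^{-2}(1+\eta)$. Every encoder has cost at least $2\sqrt\theta-\theta$, so their costs are $(2+o(1))\sqrt\theta$.

### 4) Part (ii): the decoder does not deviate

Fix any of these equilibria. It satisfies
$$D+\theta(1+P)\le2a^{-2}(1+2\eta),\qquad D(1+P)\ge1.$$
It follows that
$$D(1+P)\le(1+2\eta)^2,\qquad D\sim a^{-2},\qquad \theta P\sim a^{-2}.\tag{12}$$

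*Large deviations in $\alpha$.* Suppose that $\varepsilon^2\sigma^2\ge10\eta$. Since $\eta P\to\infty$, (7) and (12) give
$$\frac1{D(\varepsilon)}\le1+\sigma^{-2}+\frac P{1+10\eta}<\frac P{(1+2\eta)^2}\le\frac1D.$$

*Small deviations in $\alpha$.* It remains to treat $\tau:=\varepsilon^2\sigma^2\in(0,10\eta)$, for which we use Lemma C.1.

We first show that large errors carry little of the distortion. The differential entropy of $\xi$ is at least the conditional differential entropy of $x$ given $y$, and hence at least $\frac12\ln(2\pi e/(1+P))$. By (12), the relative entropy of the distribution of $\xi$ with respect to $\mathcal N(0,D)$ is at most $2\eta$. The Donsker–Varadhan inequality, applied to $\xi^21\{\xi^2>1/a\}/(4D)$, gives
$$\mathbf E[\xi^2;\ \xi^2>1/a]\le4D\big(2\eta+O(e^{-a/5})\big)\le9\eta D.\tag{13}$$

Fix a smooth $\beta:[0,\infty)\to[0,1]$ with $\beta=0$ on $[0,1]$ and $\beta=1$ on $[2,\infty)$. Take
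$$h(y)=g(y)\,\beta(a^{10}p(y)).$$
This function is smooth and compactly supported. By (8), $|h|\le C\sqrt\lambda$ and $|h'|\le C\lambda$. Since $\varepsilon=O(a^{-\kappa/2})$, Lemma C.1 applies for large $a$, and every fixed moment of $W$ stays bounded.

Let
$$\Omega=\{|x|\le\lambda,\ |v|\le\lambda,\ p(y)>2a^{-10}\}.$$
Splitting according to whether $|y|\le a^4$ gives
$$\Pr(p(y)\le2a^{-10})\le4a^{-6}+(1+P)a^{-8}.$$
Hence $\Pr(\Omega^c)=O(a^{-6})$.

On $\Omega$ we have $h=g$, $h'=g'$, $|\xi|\le2\lambda$ and $W\le C\lambda^4$. From (13) and the Cauchy–Schwarz inequality,
$$\mathbf E\xi^4\le D/a+36\lambda^2\eta D+O(a^{-3})=O(\lambda^2\eta D).$$
By (8), $g'(y)^2\le C\lambda\,\mathbf E[\xi^2\mid y]$ wherever $p(y)>2a^{-10}$. Therefore
$$\mathbf E[\xi^2g'(y)^2;\ \Omega]\le C\lambda\,\mathbf E\big[\mathbf E[\xi^2\mid y]^2\big]\le C\lambda\,\mathbf E\xi^4.$$

We can now bound the expectation in (11). The event $\Omega$ contributes at most
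$$C\lambda^4\big(\varepsilon^2\lambda\,\mathbf E\xi^4+\tau^2D\big)=O(\tau\lambda^7\eta D).$$
By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $O(\tau\lambda^2a^{-3})$. Both terms are $o(\tau a^{-2})$, uniformly in $\varepsilon$ and in the equilibrium. Hence
$$D(\varepsilon)\ge D+(1-o(1))\,\tau a^{-2}>D.$$
This completes the proof. ∎

## Appendix D: Proof of Theorem V.1

The decoder responds with $\mathbf E[x\mid y,z]$, whose error has mean zero. As in [1], the encoder therefore minimizes $D+\theta P+b^2$, where $D$ is the minimum mean-square error and $P$ is the power. We drop the constant $b^2$.

*Existence.* Take a minimizing sequence of joint distributions of $(x,m)$, allowing randomization. The powers are bounded, so a subsequence converges weakly.

Let $\varphi_\sigma$ be the density of $w$, and put
$$M_j(y,z)=\mathbf E[x^j\varphi(y-m)\varphi_\sigma(z-x)],\qquad j=0,1,2.$$
The integrands are bounded and continuous in $(x,m)$, so each $M_j$ converges pointwise. We have
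$$D=\iint\big(M_2-M_1^2/M_0\big)\,dy\,dz,$$
with a nonnegative integrand. Fatou's lemma and the lower semicontinuity of $P$ show that the limit is optimal.

Realize the limit as $m=F(x,U)$, with $U$ an independent uniform variable, and keep its decoder fixed. By Fubini's theorem, some value of $U$ gives a deterministic encoder of no greater cost.

*Part (i).* Since $I(x;y\mid z)\le\frac12\ln(1+P)$ and $x$ given $z$ is Gaussian with variance $\nu$, we have $D\ge\nu/(1+P)$. For $\theta\ge\nu$ and $P>0$, the cost is therefore strictly greater than $\nu$, the cost of silence.

*Part (ii).* Put $s=\sigma^{-2}$ and $D_A=(1+s+A^2)^{-1}$. The best affine encoder is $Ax$, with decoder $g_A(y,z)=D_A(Ay+sz)$. Here $A>0$ satisfies $D_A^2=\theta$ if $\theta<\nu^2$, and $A=0$ otherwise. Its cost $D_A+\theta A^2$ is the Stackelberg cost of the combining game [1]. It suffices to improve on this cost strictly.

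We choose $\mu$ such that
$$\mu^2+s(\mu-A)^2>1+A^2,\qquad \theta(\mu^2-A^2)<D_A^2.\tag{14}$$
If $\theta<\nu^2$, take $\mu<0$ with $\mu^2$ slightly less than $1+A^2$. If $\nu^2\le\theta<\nu$, take $\nu<\mu^2<\nu^2/\theta$.

For large $L$, let the encoder send $Ax$ when $x<L$, and $\mu L$ when $x\ge L$. Let the decoder output $L$ on the set
$$R=\{(y,z):\ |y-\mu L|\le\sqrt L,\ |z-L|\le\sqrt L\},$$
and $g_A(y,z)$ elsewhere. This scheme differs from the linear one on two events.

The first event is that $x<L$ and $(Ax+v,z)\in R$. The Gaussian vector $(Ax+v,z)$ lies in $R$ with probability at most $\exp(-\rho L^2/2+O(L^{3/2}))$, where
$$\rho=\min_t\{t^2+(\mu-At)^2+s(1-t)^2\}=1+D_A\big(\mu^2+s(\mu-A)^2-1-A^2\big).$$
By (14), $\rho>1$. Given a value of this vector in $R$, the variable $x$ has mean $O(L)$ and variance $D_A$. So the first event adds only $o(L^2Q(L))$ to the cost.

The second event is $x\ge L$. Conditionally on it, $x-L$ has bounded moments, and the new observation lies in $R$ with probability tending to one. The new error has fourth moment $O(L^4)$, so its second moment is $o(L^2)$. The linear scheme has error $D_A(x-Av-sw)$, whose conditional second moment is $(D_A^2+o(1))L^2$. The conditional power changes by $(\mu^2-A^2+o(1))L^2$.

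The total change in cost is therefore at most
$$\big(\theta(\mu^2-A^2)-D_A^2+o(1)\big)L^2Q(L),$$
which is negative for large $L$ by (14). The decoder's optimal response can only lower the cost further. ∎
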